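\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{algpseudocode,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bX}{\mathbf X}
\newcommand{\eff}{\mathrm{eff}}

\begin{document}
\title{Exact Conformalization of Convex Regression using Two Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Full conformal prediction gives distribution-free coverage without splitting the
data, but it calls for one model fit at every candidate value of the response.
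Exact shortcuts are known for few estimators, such as ridge regression and the
Lasso, and even then the prediction set need not be an interval. We show that
both difficulties disappear, for every convex penalty and every data set, if the
largest $\alpha$ fraction of the residuals enters the loss linearly. The full
conformal set at level $1-\alpha$ is then an interval, and each end point comes
from a single convex program. We also prove a converse. We characterize the
symmetric convex losses whose conformal sets are always intervals, and find the
largest asymptotic efficiency that such a loss can have. Under Gaussian noise it
is $98.6\%$ at coverage $0.9$ and $99.4\%$ at coverage $0.95$, and the two-fit
method attains it. Finally, the end points inherit the in-sample accuracy of the
fit with no stability assumption. With an $\ell_1$ penalty they converge to the
oracle end points at the usual Lasso rates, even if the noise has no moments.
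\end{abstract}

\section{Introduction}\label{sec:intro}

Conformal prediction turns a regression method into a prediction set whose
coverage is guaranteed for all exchangeable data \citep{VGS05,Lei18}. In its full
version, a candidate response is appended to the sample, the model is fitted
again, and the candidate is kept unless its residual is among the largest. Every
observation thus serves both for fitting and for calibration.

The obstacle is that there is a continuum of candidates. For least squares and
ridge regression the residuals are linear in the candidate, and the set has a
closed form \citep{BV14}. \citet{Lei17} showed that for the Lasso and the elastic
net they are piecewise linear, and computed the set exactly by following the
pieces. These are the standard tractable cases \citep[Section 9.2]{ABB24}. Lei's
paper leaves three issues. The homotopy is tied to the penalty, and its number of
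pieces is not bounded. The set is shown to be an interval only under a leverage
condition along the whole path. And the length of the set is governed by a
trade-off between the accuracy and the stability of the residuals, which is
described but not quantified.

Much later work addresses the first issue. The solution path can be approximated
\citep{NT19,GNH23} or described by differential equations \citep{Li24}. If the
set is assumed to be an interval, its end points can be found by root finding
\citep{NT23}. Stability bounds give supersets \citep{Ndiaye22,RCL26}, and a
general correction of approximate sets gives coverage $1-2\alpha$ \citep{BZB26}.
None of these methods returns the exact set from a bounded number of fits.
Closest to our work is \citet{GCC25}, who calibrate given scores by quantile
regression and compute their sets from the monotonicity of a dual variable.

In this paper we leave the penalty arbitrary and modify the loss slightly. We
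keep, say, the squared loss on the smallest $1-\alpha$ fraction of the residuals,
and use the absolute loss on the rest. We call such a loss \emph{Winsorized}. Its
fit stops moving by the time the candidate leaves the conformal set. As a result,
the ordinary full conformal set is an interval that can be read off from two
fits. This covers the Lasso, the group and generalized Lasso, the nuclear norm
and convex shape constraints alike. It requires no condition on the design, no
general position assumption and no search range.

Three further results show that the modification is necessary and costs little.
\begin{enumerate}
\item We determine all symmetric convex losses whose conformal sets are always
intervals. Their derivatives must saturate on the largest residuals, up to the
influence of one observation. For any other loss, the elastic net with a single
covariate can give a disconnected set.
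\item We find the exact statistical price of this property for symmetric
log-concave noise. A fraction
$\alpha\,\mathrm{Var}\{\psi(|\epsilon|)\mid |\epsilon|>q_\alpha\}/I$ of the Fisher
information $I$ is lost, where $\psi$ is the score function and $q_\alpha$ is the
half-width of the oracle interval. Winsorized losses lose no more than this.
\item The errors of the two end points at a new covariate are bounded by the
in-sample errors of the fit. The analysis of full conformal prediction in
\citet{Lei18} assumes that the estimator is stable and consistent in the supremum
norm. We need neither assumption.
\end{enumerate}

Section~\ref{sec:background} fixes notation. Section~\ref{sec:method} derives the
two-fit formula, the converse and the efficiency bound.
Section~\ref{sec:accuracy} studies the accuracy of the end points, and
Section~\ref{sec:discussion} discusses what remains open.

\section{Background}\label{sec:background}

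\subsection{Conformal prediction}

We observe $(x_i,y_i)_{i=1}^n$ in $\R^p\times\R$ and wish to predict the response
at a new covariate $x_N$, where $N=n+1$. For a level $\alpha\in[1/N,1)$ put
\[
 m=\lfloor\alpha N\rfloor,\qquad k=N-m=\lceil(1-\alpha)N\rceil .
\]
For a vector $r$ with at least $k$ entries, let
$|r|_{(1)}\le|r|_{(2)}\le\cdots$ be its ordered absolute values and
$q(r)=|r|_{(k)}$. We say that the index $i$ is \emph{flagged} in $r\in\R^N$ if
$|r_i|>q(r)$. At most $m$ indices are flagged. The index $N$ is flagged exactly
when $|r_N|>q(r_{1:n})$, since both conditions say that at least $k$ other
entries are strictly smaller in absolute value.

Suppose that a symmetric fitting procedure, applied to the sample augmented by
$(x_N,y)$, has residual vector $r(y)$. The full conformal set is
\begin{equation}\label{eq:C}
 \hat C=\{y\in\R: N\text{ is not flagged in }r(y)\}.
\end{equation}
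If $(X_i,Y_i)_{i=1}^N$ are exchangeable, all indices are equally likely to be
flagged in $r(Y_N)$. Hence $P(Y_N\in\hat C)\ge k/N\ge1-\alpha$.

\subsection{Conformal prediction with convex regression}

Let $\bX$ be the $N\times p$ matrix with rows $x_i'$, and write
$r(\beta,y)=(y_1,\dots,y_n,y)'-\bX\beta$. Its first $n$ entries do not depend on
$y$ and are denoted by $r_{1:n}(\beta)$. We consider estimators that minimize
\begin{equation}\label{eq:F}
 F_y(\beta)=\ell\{r(\beta,y)\}+g(\beta).
\end{equation}
The loss $\ell:\R^N\to\R$ is convex and \emph{symmetric}, meaning invariant under
permutations and sign changes of its arguments. The penalty
$g:\R^p\to(-\infty,\infty]$ is closed, proper and convex, so constraints are
allowed. It may depend on $x_1,\dots,x_N$ in a symmetric way. We assume that
$F_y$ has a minimizer for each $y$, as it does when $g$ has bounded level sets.
Let $\hat\beta(y)$ be the minimizer of smallest Euclidean norm, and use
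$r(y)=r(\hat\beta(y),y)$ in \eqref{eq:C}. \citet{Lei17} treats
$\ell(r)=\|r\|^2/2$ with $g(\beta)=\lambda\|\beta\|_1+\rho\|\beta\|^2/2$.

Two consequences of symmetry will be used freely. The loss is nondecreasing in
each $|r_i|$, and every subgradient $u\in\partial\ell(r)$ has $u_ir_i\ge0$.

\section{Exact conformalization with two fits}\label{sec:method}

\subsection{Winsorized losses and the two-fit formula}

\begin{definition}
Let $\ell_0:\R^k\to\R$ be convex, symmetric and $1$-Lipschitz in each coordinate.
The associated \emph{Winsorized loss} of a vector $r$ of length $M\ge k$ is
\[
 W(r)=\ell_0\big(|r|_{(1)},\dots,|r|_{(k)}\big)+\sum_{j=k+1}^M|r|_{(j)} .
\]
We say that $W$ has \emph{gap} $b\in[0,1]$ if $\ell_0$ is $(1-b)$-Lipschitz in
each coordinate.
\end{definition}

We use the same symbol $W$ for $M=n$ and $M=N$.

\begin{example}\label{ex:huber}
Let $\ell_0(r)=\sum_i\chi(r_i)$ with $\chi$ even, convex and $1$-Lipschitz. The
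main choice is the function of \citet{Huber64}, with
$\chi'(t)=\min(t/\tau,1-b)$ for $t\ge0$, which gives least squares on the bulk of
the data. The variational formula for a sum of largest terms \citep{RU00}, applied
to $|r_i|-\chi(r_i)$, gives
\[
 W(r)=\min_{v\in\R}\Big[(M-k)v+\sum_{i=1}^M\max\{\chi(r_i),\,|r_i|-v\}\Big].
\]
So the fit is an ordinary convex M-estimator with one extra scalar parameter.
\end{example}

\begin{example}\label{ex:rank}
Let $\ell_0(r)=\sum_ja_j|r|_{(j)}$ with $0\le a_1\le\dots\le a_k\le1$. Then $W$ is
a signed-rank version of the dispersion of \citet{Jaeckel72}. It involves no scale
parameter, and with an $\ell_1$ penalty it is minimized by linear programming. The
choice $a_j\equiv1$ is the absolute loss, and $a_j\equiv0$ is the loss of
$\nu$-support vector regression \citep{SSWB00}.
\end{example}

\begin{lemma}\label{lem:W}
$W$ is convex, symmetric and $1$-Lipschitz in each coordinate. For $r\in\R^n$ and
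$t\in\R$,
\begin{equation}\label{eq:split}
 W(r,t)\ge W(r)+|t|,\qquad\text{with equality if }|t|\ge q(r).
\end{equation}
\end{lemma}

\begin{proof}
For $|S|=k$ consider $\ell_0(r_S)+\sum_{i\notin S}|r_i|$. If $i\in S$,
$j\notin S$ and $|r_i|>|r_j|$, exchanging $i$ and $j$ does not decrease this
expression, by the Lipschitz condition. Hence $W$ is its maximum over $S$, which
gives the first statement. Restricting the maximum to sets that omit the last
index gives the inequality. The case of equality is the definition of $W$.
\end{proof}

Now take $\ell=W$ in \eqref{eq:F}, and write $q(\beta)=q\{r_{1:n}(\beta)\}$. Define
two convex functions that do not involve the candidate,
\begin{equation}\label{eq:G}
 G_\pm(\beta)=W\{r_{1:n}(\beta)\}\mp x_N'\beta+g(\beta).
\end{equation}
Let $\hat\beta_\pm$ be their minimizers of smallest norm, and set
\begin{equation}\label{eq:LU}
 L=x_N'\hat\beta_--q(\hat\beta_-),\qquad U=x_N'\hat\beta_++q(\hat\beta_+).
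\end{equation}
If $G_-$ or $G_+$ has no minimizer, set $L=-\infty$ or $U=\infty$, respectively.

\begin{theorem}\label{thm:two}
For every Winsorized loss, every penalty and every data set, the full conformal
set is $\hat C=\{y\in\R:L\le y\le U\}$. More precisely,
\[
 r_N(y)>q\{r(y)\}\iff y>U,\qquad r_N(y)<-q\{r(y)\}\iff y<L,
\]
and $\hat\beta(y)=\hat\beta_+$ for $y\ge U$, while $\hat\beta(y)=\hat\beta_-$ for
$y\le L$.
\end{theorem}

\begin{remark}
It is classical that a quantile regression fit does not change when a response is
moved without crossing the fitted surface \citep[Chapter 2]{Koenker05}. The
algorithm of \citet{GCC25} rests on the corresponding saturation of the dual
variable. A Winsorized loss confines this behavior to the observations that
conformal prediction would reject, and leaves the loss free on all the others.
\end{remark}

\begin{remark}
Formula \eqref{eq:LU} turns the trade-off observed by \citet{Lei17} into an
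identity:
\[
 U-L=\{q(\hat\beta_+)+q(\hat\beta_-)\}+x_N'(\hat\beta_+-\hat\beta_-).
\]
The first term is the size of the residuals. The second is the distance through
which one response can move its own fitted value. It is nonnegative, as one sees
by adding $G_+(\hat\beta_+)\le G_+(\hat\beta_-)$ and
$G_-(\hat\beta_-)\le G_-(\hat\beta_+)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We treat the upper end point; the lower one is symmetric. By \eqref{eq:split},
\begin{equation}\label{eq:minorant}
 F_y(\beta)\ge G_+(\beta)+y\ \text{ for all }\beta,\qquad
 \text{with equality if }y-x_N'\beta\ge q(\beta).
\end{equation}
Let $y\ge U$. Equality holds at $\hat\beta_+$, so $\hat\beta_+$ minimizes $F_y$,
and every minimizer of $F_y$ minimizes $G_+$. Since $\hat\beta_+$ has the smallest
norm among the latter, $\hat\beta(y)=\hat\beta_+$. If $y>U$, then
$r_N(y)>q(\hat\beta_+)$, so $N$ is flagged with a positive residual.

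Conversely, suppose that $y-x_N'\beta>q(\beta)$ at $\beta=\hat\beta(y)$. By
continuity this holds on a neighborhood of $\hat\beta(y)$, and there
$F_y=G_++y$. Thus $\hat\beta(y)$ is a local, and hence global, minimizer of the
convex function $G_+$. In particular $\hat\beta_+$ exists. If
$\hat\beta_+\ne\hat\beta(y)$, the points of the segment between them minimize
$G_+$ and, apart from $\hat\beta(y)$ itself, have norm smaller than
$\|\hat\beta(y)\|$. Those in the neighborhood also minimize $F_y$, which is a
contradiction. Therefore $\hat\beta(y)=\hat\beta_+$, and $y>U$.
\end{proof}

\subsection{The two-fit algorithm}

Algorithm~\ref{alg:two} summarizes the method. Each problem in \eqref{eq:G} is the
original fitting problem plus a linear term. One may also use a solver for
\eqref{eq:F} as a black box: by Theorem~\ref{thm:two}, any candidate that is
flagged with a positive or negative residual returns $\hat\beta_+$ or
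$\hat\beta_-$, respectively.

\begin{algorithm}[h]
\caption{Conformal prediction with a Winsorized loss}\label{alg:two}
\begin{algorithmic}
\State \textbf{Input:} data $(x_i,y_i)_{i=1}^n$, covariate $x_N$, level $\alpha$,
loss $\ell_0$, penalty $g$.
\State Compute the minimizers $\hat\beta_-$ and $\hat\beta_+$ of \eqref{eq:G}.
\State Let $q_\pm$ be the $k$th smallest of $|y_i-x_i'\hat\beta_\pm|$, $1\le i\le n$.
\State \textbf{Output:} $[\,x_N'\hat\beta_--q_-,\ x_N'\hat\beta_++q_+\,]$.
\end{algorithmic}
\end{algorithm}

The same two fits give the exact conformal sets of this estimator at all higher
coverage levels. A candidate rejected at rank $k'\in[k,n]$ is also rejected at
rank $k$, so it suffices to replace $k$ by $k'$ in the second step.

\subsection{Which losses always give an interval?}

We return to a general symmetric convex loss. The next theorem shows that the
interval property depends only on a threshold for its derivatives.

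\begin{theorem}\label{thm:iff}
Fix $\lambda\ge0$ and $\rho>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\hat C$ is an interval for every $p$, every data set, and every
strictly convex penalty with bounded level sets.
\item[(b)] $\hat C$ is an interval for every data set when $p=1$ and
$g(\beta)=\lambda|\beta|+\rho\beta^2/2$.
\item[(c)] There is $c\ge0$ such that, for all $r\in\R^N$ and
$u\in\partial\ell(r)$, we have $|u_i|\ge c$ if $i$ is flagged in $r$, and
$|u_i|\le c$ if it is not.
\end{enumerate}
Under these conditions, whenever $|r_1|,\dots,|r_N|$ are distinct,
\begin{equation}\label{eq:saturate}
 \sum_{i\text{ flagged}}(|u_i|-c)\le c\qquad\text{for all }u\in\partial\ell(r).
\end{equation}
\end{theorem}

A Winsorized loss satisfies (c) with $c=1$, and then every term in
\eqref{eq:saturate} is zero. The inequality says that any other solution is
Winsorized up to the influence of one observation. The squared loss fails (c), and
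so does Huber's loss with a fixed threshold.

\begin{proof}
Let $g$ be as in (a). A vector $\beta$ is the minimizer of $F_y$ if and only if
$\bX'u\in\partial g(\beta)$ for some $u\in\partial\ell\{r(\beta,y)\}$. Let
$(\beta,r,u)$ and $(\tilde\beta,\tilde r,\tilde u)$ be such solutions for
candidates $y<\tilde y$, and let $e_N$ be the last coordinate vector. Since
$\tilde r-r=(\tilde y-y)e_N-\bX(\tilde\beta-\beta)$,
\[
 (\tilde y-y)(\tilde u_N-u_N)=\langle\tilde u-u,\tilde r-r\rangle
 +\langle\bX'\tilde u-\bX'u,\tilde\beta-\beta\rangle .
\]
Both terms on the right are nonnegative by convexity, and the second is positive
unless $\tilde\beta=\beta$. Hence
\begin{equation}\label{eq:freeze}
 \tilde u_N\le u_N\quad\Longrightarrow\quad\tilde\beta=\beta .
\end{equation}

\emph{(c) implies (a).} Suppose that $N$ is flagged at $y$ with $r_N>0$, so that
$u_N\ge c$. If some $\tilde y>y$ were in $\hat C$, then $\tilde u_N\le c$, and
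\eqref{eq:freeze} would give $\tilde\beta=\beta$. But then $N$ is flagged at
$\tilde y$ too. So $[y,\infty)$ does not meet $\hat C$. Likewise, a rejected
candidate with a negative residual has no point of $\hat C$ to its left. Thus
$\hat C$ is an interval. That (a) implies (b) is clear.

\emph{(b) implies (c).} If (c) fails, some unflagged index has a larger absolute
subgradient than some flagged index. By symmetry there are
$u\in\partial\ell(r)$ and $\tilde u\in\partial\ell(\tilde r)$ such that $N$ is
flagged in $r$ but not in $\tilde r$, $r_N>0$, and $\tilde u_N>u_N\ge0$. Put
$z=te_N-(\tilde r-r)$, where $t>0$ is so large that
$\langle z,\tilde u\rangle>\langle z,u\rangle$. Let
$S(a)=\mathrm{sign}(a)(|a|-\lambda)_+/\rho$, so that $a\in\partial g\{S(a)\}$. The
function
\[
 \gamma\mapsto\gamma\,\{S(\gamma\langle z,\tilde u\rangle)-S(\gamma\langle z,u\rangle)\}
\]
is continuous, vanishes at $0$ and tends to infinity with $\gamma$. Choose
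$\gamma>0$ at which it equals $1$. Take the single column $\bX=\gamma z$, and set
$\beta=S(\bX'u)$ and $\tilde\beta=S(\bX'\tilde u)$. Then
$\bX(\tilde\beta-\beta)=z$. Define the responses by $(y_1,\dots,y_n,y)'=\bX\beta+r$.
It follows that $r(\beta,y)=r$ and $r(\tilde\beta,y+t)=\tilde r$, and the
optimality conditions hold in both cases. So $y\notin\hat C$ and $y+t\in\hat C$.

It remains to find a point of $\hat C$ to the left of $y$. Let $\beta^0$ minimize
$\ell\{r_{1:n}(\beta),0\}+g(\beta)$, and let $y^0=x_N\beta^0$. Since
$\ell(\cdot,s)\ge\ell(\cdot,0)$ for all $s$, the optimality condition of
$\beta^0$, extended by $u^0_N=0$, is an optimality condition for $F_{y^0}$. The
last residual is zero, so $y^0\in\hat C$ and $y^0\ne y$. If $y^0>y$, then
\eqref{eq:freeze} gives $\beta^0=\beta$, and the last residual at $y^0$ exceeds
$r_N>0$, which is false. Hence $y^0<y<y+t$, and (b) fails.

\emph{Proof of \eqref{eq:saturate}.} Let $w_i\in\{-1,1\}$ be the sign of $r_i$ on
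the $m+1$ largest absolute entries, with $\mathrm{sign}(0)$ chosen so that
$w_iu_i\ge0$, and let $w_i=0$ elsewhere. For $R>0$ no index is flagged in $Rw$, so
any $u^R\in\partial\ell(Rw)$ has $\|u^R\|_\infty\le c$. Divide
$\langle u^R-u,Rw-r\rangle\ge0$ by $R$ and let $R\to\infty$. This gives
$\langle u,w\rangle\le(m+1)c$. The left side is at least the sum of $|u_i|$ over
the $m$ flagged indices.
\end{proof}

\paragraph{The price of stability.}
We now ask how much accuracy condition (c) costs. Consider the linear model with
independent errors $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ of density $e^{-V}$,
where $V$ is finite, even and convex. Let $\psi=V'$, applied coordinatewise to
vectors, and assume $I=\E\psi(\epsilon_1)^2<\infty$. For a nonconstant loss let
$u=\nabla\ell(\epsilon)$, which exists almost surely, and define
\[
 \eff(\ell)=\frac{\{\E\langle u,\psi(\epsilon)\rangle\}^2}{N\,I\,\E\|u\|^2}.
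\]
This is the usual sandwich efficiency relative to maximum likelihood
\citep{Godambe60}. Indeed, by symmetry the estimating function $\bX'u$ has
covariance $(\E\|u\|^2/N)\bX'\bX$, and its covariance with the likelihood score is
$(\E\langle u,\psi(\epsilon)\rangle/N)\bX'\bX$. So for every design of full column
rank its sandwich covariance is $\{\eff(\ell)\,I\,\bX'\bX\}^{-1}$.

Let $Q$ be the quantile function of $|\epsilon_1|$, and put $q_\alpha=Q(1-\alpha)$
and $\bar\psi=\E\{\psi(|\epsilon_1|)\mid|\epsilon_1|>q_\alpha\}$. Define
\begin{equation}\label{eq:e}
 e(\alpha)=1-\frac{\alpha}{I}\,\mathrm{Var}\{\psi(|\epsilon_1|)\mid|\epsilon_1|>q_\alpha\}.
\end{equation}

\begin{theorem}\label{thm:price}
Fix $\alpha\in(0,1)$. If $\ell_N$ are nonconstant losses that satisfy the
conditions of Theorem~\ref{thm:iff}, then
$\limsup_{N\to\infty}\eff(\ell_N)\le e(\alpha)$. The limit $e(\alpha)$ is attained
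by the Winsorized loss of Example~\ref{ex:huber} with
$\chi'(t)=\psi\{\min(t,q_\alpha)\}/\bar\psi$ for $t\ge0$, and by that of
Example~\ref{ex:rank} with $a_j=\chi'\{Q(j/N)\}$.
\end{theorem}

\begin{remark}
For standard Gaussian noise,
$e(\alpha)=1-\alpha(1+q_\alpha\bar\psi-\bar\psi^2)$. This equals $0.986$, $0.994$
and $0.999$ at $\alpha=0.1$, $0.05$ and $0.01$. At $\alpha=0.1$ the optimal loss
has $\tau\approx2.06$ and gap $b\approx0.20$, and its rank version does not need
the noise variance. For logistic noise $e(\alpha)=1-\alpha^3/4$, and for Laplace
noise $e(\alpha)=1$. The optimal derivative is a projection of the score, as in
the different problem of optimal convex M-estimation \citep{FKXS24}.
\end{remark}

\begin{proof}
Almost surely the set $A$ of indices flagged in $\epsilon$ has $m$ elements. Let
$v_i=\psi(|\epsilon_i|)$, and let $\bar v$ be obtained from $v$ by replacing the
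entries in $A$ by their average. By (c), $\|u\|\ge c\sqrt m$. Using
$\sum_{i\in A}(v_i-\bar v_i)=0$ and \eqref{eq:saturate},
\begin{align*}
 \langle u,\psi(\epsilon)\rangle
 &=\sum_i|u_i|\bar v_i+\sum_{i\in A}(|u_i|-c)(v_i-\bar v_i)\\
 &\le\|u\|\|\bar v\|+c\|v\|\le\|u\|\big(\|\bar v\|+m^{-1/2}\|v\|\big).
\end{align*}
The Cauchy--Schwarz inequality and $\E\|v\|^2=NI$ now give
\[
 \eff(\ell_N)^{1/2}\le\{\E\|\bar v\|^2/(NI)\}^{1/2}+m^{-1/2}.
\]
Since $q(\epsilon)\to q_\alpha$, the law of large numbers shows that, almost
surely,
\[
 \|\bar v\|^2/N\to\E[\psi(\epsilon_1)^2\,\mathbf 1\{|\epsilon_1|\le q_\alpha\}]
 +\alpha\bar\psi^2=I\,e(\alpha).
\]
The convergence also holds in mean, because $\|\bar v\|^2/N\le\|v\|^2/N$ and the
latter is uniformly integrable. This proves the upper bound.

For either of the two stated losses, $|u_1|\le1$. Almost surely $|u_1|$ converges
to $\psi(|\epsilon_1|)/\bar\psi$ if $|\epsilon_1|<q_\alpha$, and to $1$ if
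$|\epsilon_1|>q_\alpha$. By dominated convergence,
$\E u_1\psi(\epsilon_1)\to Ie(\alpha)/\bar\psi$ and
$\E u_1^2\to Ie(\alpha)/\bar\psi^2$. By exchangeability the efficiency equals
$\{\E u_1\psi(\epsilon_1)\}^2/(I\,\E u_1^2)$, which therefore tends to $e(\alpha)$.
\end{proof}

\subsection{Extensions to variable width and to ties}\label{sec:ext}

For heteroscedastic data one may fit a band in place of a single curve. Let
$a^\pm(x,\beta)$ be affine in $\beta$, and let $g$ be infinite unless
$a^-(x_i,\beta)\le a^+(x_i,\beta)$ for all $i\le N$. Replace the $i$th residual
throughout by $\max\{y_i-a^+(x_i,\beta),\,a^-(x_i,\beta)-y_i,\,0\}$.

\begin{corollary}
With these scores, the full conformal set of a Winsorized loss is again given by
\eqref{eq:G} and \eqref{eq:LU}, with $x_N'\beta$ replaced by $a^\pm(x_N,\beta)$ in
$G_\pm$ and in the corresponding end point.
\end{corollary}

\begin{proof}
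The scores are nonnegative and convex in $\beta$, so $F_y$ and $G_\pm$ are convex.
The index $N$ is flagged if and only if $y-a^+(x_N,\beta)>q(\beta)$ or
$a^-(x_N,\beta)-y>q(\beta)$. Relation \eqref{eq:minorant} holds with
$a^+(x_N,\beta)$ in place of $x_N'\beta$, and the rest of the proof of
Theorem~\ref{thm:two} is unchanged.
\end{proof}

We return to ordinary residuals. Let $T(r)$ be the sum of the $m$ largest absolute
entries of $r\in\R^N$. If $W$ has gap $b$, then Lemma~\ref{lem:W}, applied to a
rescaled loss, shows that $W-bT$ is convex, symmetric and $(1-b)$-Lipschitz in
each coordinate. When $b>0$, the kink of $T$ can make several residuals tie at
$q(r)$, so that $\hat C$ covers more often than $k/N$. The randomization of
\citet{GCC25} corrects this. Let $F(y)=\min_\beta F_y(\beta)$, which is convex.
Draw $c$ uniformly from $(1-b,1)$, independently of the data, and put
\[
 \hat C_c=\{y:\partial F(y)\cap[-c,c]\ne\emptyset\}.
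\]
This is an interval. Its finite end points minimize $F(y)\pm cy$, which is again
one convex program each.

\begin{corollary}\label{cor:ties}
For exchangeable data, $P(Y_N\notin\hat C_c)\le m/N$. Suppose also that $W$ is the
Huber-type loss of Example~\ref{ex:huber}, and that $Y_N$ has an atomless
distribution given the remaining data. Then
\[
 P(Y_N\notin\hat C_c)\ge\frac mN\,P\big[q\{r(Y_N)\}>(1-b)\tau\big].
\]
\end{corollary}

\begin{proof}
At $y=Y_N$, let $u$ be the element of smallest norm in
$\{u\in\partial W(r):\bX'u\in\partial g(\hat\beta)\}$. It is permutation
equivariant, and $u_N\in\partial F(Y_N)$. Hence
\[
 P(Y_N\notin\hat C_c)\le P(|u_N|>c)=\frac1{bN}\,\E\sum_i(|u_i|-1+b)_+ .
\]
Write $u=\tilde u+bv$ with $\tilde u\in\partial(W-bT)(r)$ and
$v\in\partial T(r)$. Then $\|\tilde u\|_\infty\le1-b$ and $\|v\|_1\le m$, so the
sum is at most $bm$. In the atomless case $F$ is almost surely differentiable at
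$Y_N$, and the first inequality is an equality. If $q(r)>(1-b)\tau$, then $W-bT$
differs from $\sum_i\chi(r_i)$ by a constant near $r$. So
$\tilde u_i=(1-b)\,\mathrm{sign}(r_i)$ on the support of $v$. Also $\|v\|_1=m$,
and the sum equals $bm$.
\end{proof}

\section{Accuracy of the end points}\label{sec:accuracy}

In this section $(X_i,Y_i)_{i=1}^N$ are independent and identically distributed,
and the loss is Winsorized. Let $\hat\beta=\hat\beta(Y_N)$ and
$\hat q=q\{r(Y_N)\}$. These come from the fit to all $N$ true observations, which
is used only in the analysis.

\subsection{From in-sample to out-of-sample error}

\begin{theorem}\label{thm:transfer}
Let $U^*$ be any measurable real function of the covariate, and for $\eta\ge0$ let
$\pi_\eta(x)=P\{Y_1>U^*(x)+\eta\mid X_1=x\}$. For every penalty,
\[
 \E\big[\pi_\eta(X_N)\,\mathbf 1\{|U-U^*(X_N)|>\eta\}\big]
 \le\frac1N\sum_{i=1}^NP\big\{|X_i'\hat\beta+\hat q-U^*(X_i)|>\eta\big\}.
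\]
The symmetric statement holds for $L$.
\end{theorem}

If $U^*$ is the conditional $(1-\alpha/2)$ quantile of a continuous response and
$\eta$ is small, then $\pi_\eta$ is close to $\alpha/2$. Thus any in-sample error
bound for the estimator yields an error bound for the conformal interval.

\begin{proof}
Consider the event on which $|U-U^*(X_N)|>\eta$ and $Y_N>U^*(X_N)+\eta$. Its
probability is the left side, because $U$ does not depend on $Y_N$. On this event
we apply Theorem~\ref{thm:two}. If $Y_N\ge U$, then $X_N'\hat\beta+\hat q=U$. If
$Y_N<U$, then $X_N'\hat\beta+\hat q\ge Y_N>U^*(X_N)+\eta$. In both cases
$|X_N'\hat\beta+\hat q-U^*(X_N)|>\eta$. By exchangeability, the probability of
this inequality is the right side.
\end{proof}

\subsection{The $\ell_1$ penalty}

Suppose that $Y_i=X_i'\beta^*+\epsilon_i$, where $\epsilon_i$ is independent of
$X_i$ and has a symmetric density. Let $P(|\epsilon_i|>q_\alpha)=\alpha$, and
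assume that the density is at least $f_0>0$ on $[q_\alpha-\kappa,q_\alpha+\kappa]$
for some $\kappa>0$. The oracle interval has end points
$L^*=X_N'\beta^*-q_\alpha$ and $U^*=X_N'\beta^*+q_\alpha$. The distribution of the
covariates is arbitrary.

Let $\omega_j$ be the Euclidean norm of the $j$th column $\bX_j$ of $\bX$; zero
columns play no role and are discarded. We use the penalty
\[
 g(\beta)=\lambda\|\beta\|_\omega=\lambda\sum_j\omega_j|\beta_j|,\qquad
 \lambda\ge40a,\qquad a=\sqrt{2\log\{6(p+1)N\}} .
\]
As in other Lipschitz-loss versions of the Lasso \citep{BC11,WPBLW20}, $\lambda$
does not depend on the noise level. Let $S$ be the support of $\beta^*$ and
$s=|S|$. Let $\phi\ge0$ be the largest number such that
\[
 \frac{\|\bX h\|_1}{N}\ge\frac{\phi\,\|h_S\|_\omega}{\sqrt{sN}}
 \qquad\text{whenever }\|h_{S^c}\|_\omega\le3\|h_S\|_\omega .
\]
This is an $\ell_1$ form of the compatibility constant, of the kind used by
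\citet{Wang13}. It is allowed to be zero. Put
\[
 \delta^2=\frac1N\Big[\lambda^2+\min\Big\{\lambda\|\beta^*\|_\omega,\
 \frac{\lambda^2s}{\phi^2}\Big\}\Big],
\]
where the minimum is zero if $s=0$.

\begin{theorem}\label{thm:lasso}
If $W$ has gap $b>0$, there is a constant $C$, depending only on $b$, $f_0$ and
$\kappa$, such that
\[
 \E\min\{1,\ |L-L^*|^2+|U-U^*|^2\}\le C\,\E\min\{1,\delta^2\}.
\]
\end{theorem}

\begin{remark}
Take $\lambda=40a$. If the covariates in $S$ have second moments at most one, the
bound is of order at most
$\|\beta^*\|_1\sqrt{\log(Np)/N}+\log(Np)/N$, whatever the dependence among the
covariates. If $\phi$ is bounded away from zero, it is of order
$(s+1)\log(Np)/N$. These are the familiar slow and fast rates for the in-sample
error of the Lasso. No stability of the fit or of its support is assumed. The
in-sample part of the proof follows the method of \citet{vdG08}.
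\end{remark}

\begin{proof}
Condition on $\bX$, and let $c_0=bf_0$. Define the convex function
$H(d)=\int_0^{|d|}\min(v,\kappa)\,dv$. It satisfies
\begin{equation}\label{eq:H}
 H(d)\ge\tfrac12\min(|d|,\kappa)^2,\qquad
 v|d|\le H(d)+v^2/2\quad(0\le v\le\kappa).
\end{equation}
For $\theta=(h,t)\in\R^p\times\R$ put $d_i^\pm=t\pm X_i'h$ and
\[
 \|\theta\|=\|h\|_\omega+\sqrt N|t|,\qquad
 \mathcal H(\theta)=\sum_iH(X_i'h)+NH(t).
\]
Let $\hat\theta=(\hat\beta-\beta^*,\hat q-q_\alpha)$. Steps 1 to 4 show that if
$\delta\le c_0\kappa/3$, then $\mathcal H(\hat\theta)\le CN\delta^2$ with
probability at least $1-1/N$.

\emph{Step 1: a jointly convex objective.} Define
\begin{align*}
 \Gamma(\theta)&=m(q_\alpha+t)+\sum_{i,\pm}(\pm\epsilon_i-q_\alpha-d_i^\pm)_+,\\
 \Phi(\theta)&=(W-bT)(\epsilon-\bX h)+b\,\Gamma(\theta)+g(\beta^*+h).
\end{align*}
Both are convex. For $v\ge0$ we have $T(r)\le mv+\sum_i(|r_i|-v)_+$, with equality
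at $v=q(r)$. Hence $\Gamma(0)\ge T(\epsilon)$ and
$\Gamma(\hat\theta)=T\{r(Y_N)\}$. The optimality of $\hat\beta$ then gives
$\Phi(\hat\theta)\le\Phi(0)$.

The lower bound on the density yields, for all real $d$,
\[
 \E\{(\epsilon_i-q_\alpha-d)_+-(\epsilon_i-q_\alpha)_+\}
 =-\int_0^dP(\epsilon_i>q_\alpha+v)\,dv\ge-\frac\alpha2d+f_0H(d),
\]
and the same holds for $-\epsilon_i$. Since $H$ is even and convex,
$H(d_i^+)+H(d_i^-)\ge H(X_i'h)+H(t)$. As $|m-\alpha N|\le1$, we obtain
\begin{equation}\label{eq:mean}
 \E\{\Gamma(\theta)-\Gamma(0)\}\ge f_0\mathcal H(\theta)-|t| .
\end{equation}

\emph{Step 2: the stochastic terms.} Fix $M>0$. For each sign let
$\varphi_i(d)=(\pm\epsilon_i-q_\alpha-d)_+-(\pm\epsilon_i-q_\alpha)_+$, and let
\[
 Z^\pm=\sup_{\|\theta\|\le M}\Big|\sum_i\{\varphi_i(d_i^\pm)-\E\varphi_i(d_i^\pm)\}\Big| .
\]
We use the contraction inequality \citep[Theorem 4.12]{LT91}. It states that if
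the $\varphi_i$ are $1$-Lipschitz and vanish at $0$, the $\varsigma_i$ are
independent random signs, and $\Psi$ is convex and increasing, then
$\E\Psi(\frac12\sup_d|\sum_i\varsigma_i\varphi_i(d_i)|)\le
\E\Psi(\sup_d|\sum_i\varsigma_id_i|)$ for any bounded set of vectors $d$. Let
$\bX_0$ be the vector of ones and $\omega_0=\sqrt N$. Symmetrization and
contraction give, for $\vartheta>0$,
\[
 \E e^{\vartheta Z^\pm}\le\E\exp\Big\{4\vartheta M\max_{0\le j\le p}
 \frac{|\langle\varsigma,\bX_j\rangle|}{\omega_j}\Big\}
 \le2(p+1)e^{8\vartheta^2M^2}.
\]
With $\vartheta=a/(4M)$ this shows that
$P(Z^\pm>4aM)\le2(p+1)e^{-a^2/2}=1/(3N)$.

Next let $u=\nabla(W-bT)(\epsilon)$. Given $|\epsilon_1|,\dots,|\epsilon_N|$, its
entries have independent symmetric signs and fixed absolute values at most $1$. By
Hoeffding's inequality, $\max_j|\langle u,\bX_j\rangle|/\omega_j\le a$ with
probability at least $1-1/(3N)$. In that case convexity gives
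$(W-bT)(\epsilon-\bX h)-(W-bT)(\epsilon)\ge-a\|h\|_\omega$.

Combine these bounds with \eqref{eq:mean}, and note that $|t|\le aM$ and
$10a\le\lambda/4$. With probability at least $1-1/N$, for all $\|\theta\|\le M$,
\begin{equation}\label{eq:lower}
 \Phi(\theta)-\Phi(0)\ge c_0\mathcal H(\theta)+g(\beta^*+h)-g(\beta^*)-\lambda M/4 .
\end{equation}

\emph{Step 3: the penalty.} Let $D=\max\{2,9/(4c_0)\}N\delta^2$. We claim that for
all $\theta$,
\begin{equation}\label{eq:pen}
 \frac{c_0}2\mathcal H(\theta)+g(\beta^*+h)-g(\beta^*)\ge\frac\lambda2\|\theta\|-D .
\end{equation}
First, \eqref{eq:H} with $v=\lambda/(c_0\sqrt N)\le\kappa$ gives
$\frac\lambda2\sqrt N|t|\le\frac{c_0}2NH(t)+\lambda^2/(4c_0)$. Next,
$g(\beta^*+h)-g(\beta^*)\ge\lambda\|h\|_\omega-2\lambda\|\beta^*\|_\omega$. This
proves the claim if the first term attains the minimum in $\delta^2$. Otherwise we
use
\[
 g(\beta^*+h)-g(\beta^*)-\frac\lambda2\|h\|_\omega
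 \ge\frac\lambda2\big(\|h_{S^c}\|_\omega-3\|h_S\|_\omega\big).
\]
If the right side is nonnegative, we are done. If not, the definition of $\phi$
applies. By \eqref{eq:H} with $v=3\lambda\sqrt s/(c_0\phi\sqrt N)\le\kappa$ and
Jensen's inequality,
\[
 \frac{3\lambda}2\|h_S\|_\omega\le\frac{c_0N}2\,v\,\frac{\|\bX h\|_1}N
 \le\frac{c_0}2\sum_iH(X_i'h)+\frac{9\lambda^2s}{4c_0\phi^2}.
\]
This proves \eqref{eq:pen}.

\emph{Step 4: localization.} Take $M=8D/\lambda$, which depends only on $\bX$. On
the event of Step 2, \eqref{eq:lower} and \eqref{eq:pen} give
\[
 \Phi(\theta)-\Phi(0)\ge\frac{c_0}2\mathcal H(\theta)+\frac\lambda2\|\theta\|-3D
 \qquad(\|\theta\|\le M).
\]
The right side is positive when $\|\theta\|=M$. Since $\Phi$ is convex and
$\Phi(\hat\theta)\le\Phi(0)$, we must have $\|\hat\theta\|<M$. Therefore
$\mathcal H(\hat\theta)\le6D/c_0$.

\emph{Step 5: the end points.} Let
$\hat d_i=X_i'(\hat\beta-\beta^*)+\hat q-q_\alpha$. By \eqref{eq:H},
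$\sum_i\min(|\hat d_i|,\kappa)^2\le4\mathcal H(\hat\theta)$. On the event of
probability at most $1/N$ excluded above, and when $\delta>c_0\kappa/3$, we bound
each term by $\kappa^2$. Since $1/N\le\min(1,\delta^2)$, averaging over $\bX$ gives
\[
 \frac1N\sum_i\E\min(|\hat d_i|,\kappa)^2\le C\,\E\min(1,\delta^2).
\]
Now apply Theorem~\ref{thm:transfer} with the target $x'\beta^*+q_\alpha$. For
$\eta\le\kappa/2$ we have $\pi_\eta\ge f_0\kappa/2$. Integrating against
$2\eta\,d\eta$ over $(0,\kappa/2)$, we find
\[
 \E\min(|U-U^*|,\kappa/2)^2\le\frac2{f_0\kappa}\cdot\frac1N\sum_i\E\min(|\hat d_i|,\kappa)^2 .
\]
The same argument applies to $L$. Changing the truncation level from $\kappa/2$ to
$1$ changes only the constant.
\end{proof}

\section{Discussion}\label{sec:discussion}

\citet{Lei17} explained the good behavior of the conformal Lasso by residual
stability: the training residuals move slowly as the candidate response varies. A
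Winsorized loss has a different form of stability. Its fit may be very sensitive
to the candidate inside the prediction set, and it is constant on each side of
that set. This alone gives exact computation, connectedness, and the transfer of
in-sample error bounds. Theorems~\ref{thm:iff} and \ref{thm:price} show that,
among symmetric convex losses, connectedness cannot be guaranteed at a lower
asymptotic price.

The results have limits. We do not compute the conformal set of the squared-loss
Lasso; we compute that of a nearby estimator. The converse concerns the absolute
residual score and worst-case data. Studentized scores already behave better for
least squares \citep{VSMX19}, and Theorem~\ref{thm:price} does not apply to them.
The efficiency in that theorem is the classical one, and the best Winsorized loss
may be different when $p$ is proportional to $n$. The two fits are needed for each
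new covariate, and the penalty may not be tuned on the responses that are being
ranked. We have not optimized the constant in $\lambda$, and we report no
numerical experiments.

For a vector response, one can Winsorize the norms of the residuals, but there is
then one outward direction for each point of a sphere. Whether some efficient
convex method has an exact conformal region that is determined by finitely many
fits is a natural next question.

\end{document}
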